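# Exact Rates and Saturation for Maximum Smoothed Likelihood Estimation of Vanishing Component Densities in Mixture Models with Known Mixing Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the maximum smoothed likelihood estimator of Yu, Li and Qin converges for continuous, compactly supported component densities. We assume a compactly supported kernel, and mixing proportions that are bounded away from zero and have a nonsingular second-moment matrix. For fixed densities with power-type zeros, the lowest-order one lying where another component is positive, we find the exact order of the $L_q$ error, $1\le q\le2$, under comparable bandwidths. Over large Hölder balls, we show that the best worst-case rate saturates. The $L_1$ rate stops at $n^{-3/8}$, which is reached exactly when the smoothness is at least $6$. The integrated squared error stops at $n^{-5/7}$, which is reached exactly when the smoothness is at least $10/3$. Both barriers occur at one infinitely differentiable mixture, simultaneously for all small bandwidths. There, least squares with the same kernel attains $n^{-2/5}$ and $n^{-4/5}$.

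**Running title:** Saturation of MSL Component Density Estimation.

## 1 Introduction

We study samples in which the subpopulation of each observation is known only through probabilities. The data are i.i.d. pairs $(X_i,\boldsymbol\alpha_i)$, $i=1,\ldots,n$, where $\boldsymbol\alpha_i$ is an observed probability vector of length $M\ge2$ and
$$X\mid\boldsymbol\alpha\ \sim\ p_0(x,\boldsymbol\alpha)=\sum_{j=1}^M\alpha_jf_{0,j}(x).$$
The targets are the probability density functions (pdfs) $f_0=(f_{0,1},\ldots,f_{0,M})$. Uncertain genotypes and uncertain disease status both produce such data; see Yu, Li and Qin (2014), whose arXiv version we follow.

Two kinds of estimator are available. Linear estimators were studied by Pokhyl'ko (2005) and Ma, Hart and Carroll (2011). In a related grouped model, Fan, Ke and Shi (2026) showed that weighted kernel estimators attain the classical minimax rate. Linear estimates can be negative. Yu, Li and Qin therefore proposed the maximum smoothed likelihood (MSL) estimator, which always returns pdfs and was more accurate in their simulations. It builds on Eggermont and LaRiccia (1995) and Levine, Hunter and Chauveau (2011).

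Less is known about the rate of the MSL estimator. For pdfs bounded away from zero on a common interval and bandwidths of order $h$, Yu, Li and Qin proved the $L_1$ bound $O_p(h^{1/2}+n^{-1/2+\vartheta}h^{-1/2})$ for every $\vartheta>0$. They named the bias at the ends of the support, where such pdfs jump, as a main obstacle, and suggested that the bound could be improved. For product mixtures whose log densities have bounded second derivatives, Du Roy de Chaumaray, Levine and Marbac (2025) bounded the squared $L_1$ error by $O_p\{h^2+(nh)^{-1/2}\}$ at the true proportions. Both results are upper bounds, and neither lets a component tend to zero.

In this paper, we remove the jumps and ask how much improvement is then possible. For $M=1$ the MSL estimator is the kernel density estimator, so one might expect the $L_1$ rate $n^{-2/5}$ as soon as the pdfs have two derivatives on the line. We show that no amount of smoothness guarantees this rate. Our results need a compactly supported kernel, continuous pdfs supported in $[0,1]$, and a nonsingular design. They all apply when the proportions are bounded away from zero.

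1. For fixed pdfs with power-type zeros of order at least $k$, a zero of order $k$ at which another component is positive gives an $L_q$ error of exact order $h^{2(k+1/q)/(k+2)}+(nh)^{-1/2}$. Here $1\le q\le2$, the bandwidths are comparable, $h\to0$ and $nh/\log^2n\to\infty$.
2. Over large Hölder balls of smoothness $\beta$, a quadratic zero gives the worst-case rate if and only if $\beta\ge2+4/(2q-1)$. Hence the $L_1$ rate saturates at $n^{-3/8}$ when $\beta=6$.
3. The worst-case lower bounds hold simultaneously for all small bandwidths, including unequal and data-driven ones.

Section 2 recalls the estimator, and Section 3 gives its exact rates. Section 4 treats bandwidth selection, and Section 5 compares the estimator with least squares. The conditions and the proofs of the theorems are in the Appendix.

## 2 Maximum Smoothed Likelihood Estimation

Let $K$ be a symmetric pdf on $[-1,1]$, and put $K_a(x)=K(x/a)/a$. Given bandwidths $h_1,\ldots,h_M\in(0,1]$, define
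$$\mathcal K_ju(x)=\int K_{h_j}(y-x)u(y)\,dy,\qquad \mathcal N_ju=\exp(\mathcal K_j\log u).$$
An MSL estimator $\hat f=(\hat f_1,\ldots,\hat f_M)$ maximizes
$$l_n(f)=\sum_{i=1}^n\log\sum_{j=1}^M\alpha_{i,j}\mathcal N_jf_j(X_i)$$
over all $M$-tuples of pdfs. By Theorem 1 of Yu, Li and Qin, the supremum is unchanged if each $f_j$ is restricted to convex combinations of the functions $K_{h_j}(\cdot-X_i)$. On that compact set $l_n$ is upper semicontinuous by Fatou's lemma, so a maximizer exists. Our results hold for every maximizer.

We write $h=\max_jh_j$ and call the bandwidths *$\Lambda$-comparable* if $h\le\Lambda\min_jh_j$. Throughout, $q\in[1,2]$ is fixed, and
$$\mathcal L_q=\sum_{j=1}^M\|\hat f_j-f_{0,j}\|_q,\qquad s=\sum_{j=1}^Mf_{0,j}.$$
The notation $\mathcal L_q\asymp_pa_n$ means that $\mathcal L_q=O_p(a_n)$ and $P(\mathcal L_q\ge ca_n)\to1$ for some $c>0$.

## 3 Asymptotic Properties for $(\hat f_1,\ldots,\hat f_M)$

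Conditions 1–4 in Appendix A concern the kernel, the design, the pdfs and the bandwidths. The main restriction is $p_0(x,\boldsymbol\alpha)\ge a_0s(x)$ for some $a_0>0$. It is automatic when every $\alpha_j\ge a_0$.

First, we consider fixed pdfs. For $k>0$, let $\mathcal Z_k$ consist of the continuous pdfs $f$ that vanish outside $[0,1]$, are $C^2$ off some finite nonempty set $Z$, and satisfy there
$$f\le Cd^k,\qquad d|f'|+d^2|f''|\le Cf,\qquad\text{where } d(x)=\min\{1,\operatorname{dist}(x,Z)\}.$$
Beta densities on subintervals of $[0,1]$ with both parameters at least $k+1$ are examples. We call $z$ an *exposed zero of order $k$* of $f_{0,j}$ if $s(z)>0$ and $f_{0,j}(x)/|x-z|^k$ has a finite positive limit as $x\to z$ from at least one side.

**Theorem 1.** *Assume Conditions 1–4. Suppose that all the components belong to $\mathcal Z_k$ and that one of them has an exposed zero of order $k$. Then*
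$$\mathcal L_q\asymp_p h^b+(nh)^{-1/2},\qquad b=\frac{2(k+1/q)}{k+2}.$$

The exponent $b$ is smaller than the usual value $2$ for every $k$.

Next, we allow arbitrary zero sets. Let $\mathcal H(\beta,R)$ be the set of $M$-tuples of pdfs that vanish outside $[0,1]$ and have Hölder norm of order $\beta$ on $\mathbb R$ at most $R$. For integer $\beta$ we use the norm in which the derivative of order $\beta-1$ is Lipschitz. Put
$$\beta_q=2+\frac4{2q-1},\qquad\text{so that }\beta_1=6\text{ and }\beta_2=10/3.$$

**Theorem 2.** *Assume Conditions 1, 2 and 4, and that $\min_j\alpha_j\ge a_0>0$ almost surely. Let $\beta>0$, let $R$ exceed a constant $R_0(\beta,M)$, and put*
$$b=\begin{cases}1+1/(2q),&\beta\ge\beta_q,\\[2pt] 2\beta/(\beta+2),&\beta<\beta_q.\end{cases}$$
*Then $\mathcal L_q=O_p\{h^b+(nh)^{-1/2}\}$ uniformly over $\mathcal H(\beta,R)$. Moreover, $\mathcal L_q\asymp_ph^b+(nh)^{-1/2}$ along some sequence $f_0^{(n)}\in\mathcal H(\beta,R)$. If $\beta\ge\beta_q$, a single infinitely differentiable $f_0$ serves for all $n$.*

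The following heuristic, which the proofs do not use, explains the exponents. The mass lost by $\mathcal N_j$ acts as a penalty of order $h^2\int f_j'^2/f_j$, the roughness penalty of Good and Gaskins (1971). Near an exposed zero the other components keep the mixture density positive, so the likelihood charges only $\int(f_j-f_{0,j})^2$ for an error. Filling in a zero of order $k$ over a width $\lambda$ costs about $\lambda^{2k+1}$ and saves about $h^2\lambda^{k-1}$. Hence $\lambda=h^{2/(k+2)}$, and the $L_q$ bias is $\lambda^{k+1/q}$. A similar balance describes the edge of a trapped Bose gas (Dalfovo, Pitaevskii and Stringari 1996).

For the threshold, note that quadratic zeros at spacing $\ell$ can have curvature of order $\ell^{\beta-2}$. Each then contributes $h^{3/2}\ell^{(\beta-2)/4}$ to the $L_1$ bias, and there are $1/\ell$ of them. Crowding the zeros increases the total exactly when $\beta<6$.

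## 4 Bandwidth Selection

In both theorems the two terms balance at $h_*=n^{-1/(2b+1)}$, where the error has order $n^{-b/(2b+1)}$. The next result shows that selecting small bandwidths from the data, or even from knowledge of $f_0$, does not improve this order.

**Theorem 3.** *In each case below there are $c,h_0>0$ such that, with probability tending to one,*
$$\mathcal L_q\ge c\,n^{-b/(2b+1)}$$
*holds simultaneously for all the bandwidths indicated.*

*(i) Take the assumptions of Theorem 1 other than Condition 4, and its value of $b$. Fix $\Lambda\ge1$. The bound holds for all $\Lambda$-comparable bandwidths with $h\le h_0$.*

*(ii) Take the assumptions of Theorem 2 other than Condition 4, and its value of $b$. Along some sequence $f_0^{(n)}\in\mathcal H(\beta,R)$, the bound holds for all $(h_1,\ldots,h_M)\in(0,h_0]^M$. If $\beta\ge\beta_q$, a single infinitely differentiable $f_0$ serves for all $n$.*

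Table 1 lists the resulting rates for the $L_1$ error and the integrated squared error (ISE).

**Table 1.** Exact orders under the best bandwidths.

| Setting | $L_1$ error | ISE |
|---|---|---|
| Theorem 1 | $n^{-(2k+2)/(5k+6)}$ | $n^{-(4k+2)/(5k+4)}$ |
| Theorem 2, $\beta\ge6$ | $n^{-3/8}$ | $n^{-5/7}$ |
| Theorem 2, $10/3\le\beta<6$ | $n^{-2\beta/(5\beta+2)}$ | $n^{-5/7}$ |
| Theorem 2, $\beta<10/3$ | $n^{-2\beta/(5\beta+2)}$ | $n^{-4\beta/(5\beta+2)}$ |

## 5 Comparison with Least Squares

Let $\Sigma_n=n^{-1}\sum_i\boldsymbol\alpha_i\boldsymbol\alpha_i^\top$. The ordinary least squares estimator of Ma, Hart and Carroll, with bandwidth $a$, is
$$n^{-1}\sum_i\Sigma_n^{-1}\boldsymbol\alpha_iK_a(x-X_i).$$
Let $\check f_j$ be the positive part of its $j$th coordinate, rescaled to be a pdf.

**Corollary 1.** *In either case of Theorem 3, there are $\varepsilon>0$ and a deterministic bandwidth $a$ such that $\sum_j\|\check f_j-f_{0,j}\|_q=O_p(n^{-b/(2b+1)-\varepsilon})$.*

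*Proof.* Given the $\boldsymbol\alpha_i$, the linear estimator has mean $K_a*f_0$ and integrated variance $O_p\{1/(na)\}$. On $\mathcal H(\beta,R)$ its bias is $O(a^{\min(\beta,2)})$. For $f\in\mathcal Z_k$, using $f\le Cd^k$ where $d\le2a$ and Taylor's formula elsewhere gives
$$|K_a*f-f|\le Ca^2(a+d)^{k-2}.\tag{1}$$
The $L_q$ bias is therefore $O(a^{b'})$ for every $b'<\min(2,k+1/q)$. In both cases the bias is $O(a^{b'})$ for some $b'>b$, and we take $a=n^{-1/(2b'+1)}$. Taking positive parts does not increase the error, and rescaling preserves its order. ∎

As an example, let $\boldsymbol\alpha$ take the values $(0.677,0.323)$ and $(0,1)$, as in the malaria study analyzed by Yu, Li and Qin. Let $f_{0,2}(x)=30x^2(1-x)^2$ on $[0,1]$, and let $f_{0,1}$ be the same density rescaled to $[1/4,3/4]$. Condition 3 holds because $f_{0,1}\le Cf_{0,2}$, and Theorem 1 applies with $k=2$.

Here least squares has ISE $O_p(n^{-4/5})$. The best ISE of the MSL estimator over small comparable bandwidths has order $n^{-5/7}$. With bandwidths of the customary order $n^{-1/5}$, its ISE has exact order $n^{-1/2}$.

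## Appendix A: Conditions and Preparation

### Technical conditions

*Condition 1.* $K$ is a bounded symmetric pdf that vanishes outside $[-1,1]$, and $K\ge\kappa$ on $[-\kappa,\kappa]$ for some $\kappa\in(0,1)$.

*Condition 2.* The law of $\boldsymbol\alpha$ is fixed, and $\Sigma=E\boldsymbol\alpha\boldsymbol\alpha^\top$ is nonsingular. In particular, $\pi_j=E\alpha_j>0$.

*Condition 3.* The $f_{0,j}$ are continuous on $\mathbb R$ and vanish outside $[0,1]$. For some $a_0>0$, almost surely $p_0(x,\boldsymbol\alpha)\ge a_0s(x)$ for all $x$.

*Condition 4.* The bandwidths are deterministic and $\Lambda$-comparable for a fixed $\Lambda$, with $h\to0$ and $nh/\log^2n\to\infty$.

Condition 1 covers the uniform, Epanechnikov and quartic kernels. Some restriction like the inequality in Condition 3 is necessary, because with fully labelled data each $\hat f_j$ is an ordinary kernel estimator.

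### Preliminary preparation

The letters $c,C$ denote positive constants that do not depend on $n$, the bandwidths or the maximizer. They depend on $f_0$ only through the bounds assumed of it. We write $P_n$ for the average over the observations, and set $\Omega=[-1,2]$. We fix a smooth unimodal function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

Jensen's inequality gives $\mathcal N_ju\le\mathcal K_ju$. Let $\Phi(v)=e^v-1-v$. Since $\Phi(v)\ge v_+^2/2$,
$$\mathcal K_jv(x)=0\quad\Longrightarrow\quad\mathcal K_j\Phi(\pm v)(x)\ge\tfrac18\{\mathcal K_j|v|(x)\}^2.\tag{A.1}$$

At each observation put $\hat p=\sum_j\alpha_j\mathcal N_j\hat f_j(X)$, which is positive, and $\hat w_j=\alpha_j\mathcal N_j\hat f_j(X)/\hat p$. Let $\hat\pi_j=P_n\hat w_j$, so that $\sum_j\hat\pi_j=1$. For bounded, compactly supported $g\ge0$, define
$$B_jg(x)=\begin{cases}\mathcal N_j\hat f_j(x)\,\mathcal K_j(g/\hat f_j)(x),&\mathcal N_j\hat f_j(x)>0,\\ \mathcal N_jg(x),&\mathcal N_j\hat f_j(x)=0.\end{cases}$$
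In both cases $B_jg\ge\mathcal N_jg$. Part (b) of the next lemma is the fixed-point equation of Yu, Li and Qin.

**Lemma 1.** *Suppose all $X_i\in[0,1]$. Every maximizer has the following properties.*

*(a) $\hat\pi_j\int g\ge P_n[\alpha_jB_jg/\hat p]$.*

*(b) $\hat\pi_j\hat f_j(y)=P_n[\hat w_jK_{h_j}(y-X)]$ for almost every $y$.*

*(c) If $\alpha_{i,j}>0$ and $\mathcal N_j\hat f_j(X_i)=0$, then $\mathcal K_j\hat f_j(X_i)=0$.*

*(d) If $P_n\alpha_j>0$, then $\hat\pi_j>0$. If $P_n\alpha_j\ge c$ and $P_nK_{h_l}(y-X)\le C$ for all $y$ and $l$, then $\hat f_j(y)\le C'P_nK_{h_j}(y-X)$ almost everywhere.*

*Proof.* Let $d_i\in[0,\infty]$ be the limit of $\epsilon^{-1}\{\mathcal N_j(\hat f_j+\epsilon g)-\mathcal N_j\hat f_j\}(X_i)$ as $\epsilon\downarrow0$. If $\mathcal N_j\hat f_j(X_i)>0$, monotone convergence for $\epsilon^{-1}\log(1+\epsilon g/\hat f_j)$ gives $d_i=B_jg(X_i)$. Otherwise the quotient equals $\mathcal N_j(\hat f_j/\epsilon+g)(X_i)$, which is monotone in $\epsilon$ and at least $B_jg(X_i)$.

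Replacing $\hat f_j$ by $(\hat f_j+\epsilon g)/(1+\epsilon\int g)$ cannot increase $l_n$. Letting $\epsilon\downarrow0$ gives
$$n^{-1}\sum_{i:\,\alpha_{i,j}>0}\alpha_{i,j}d_i/\hat p(X_i,\boldsymbol\alpha_i)\le\hat\pi_j\int g,$$
which proves (a). If (c) failed, $g=1_\Omega$ would give $d_i=\infty$, a contradiction.

Since $g$ is arbitrary, (a) implies that the right side of (b) is at most the left side almost everywhere. Both sides integrate to $\hat\pi_j$, so they are equal.

Finally, (a) with $g=1_\Omega$ and the Cauchy–Schwarz inequality give
$$3\hat\pi_j\ge P_n[\alpha_j/\hat p]\ge(P_n\alpha_j)^2/P_n\hat p.$$
This proves the first claim in (d). Under the hypotheses of the second, $P_n\hat p\le\sum_lP_n\mathcal K_l\hat f_l\le MC$. Thus $\hat\pi_j$ is bounded below, and (b) applies. ∎

## Appendix B: Proof of the Upper Bounds in Theorems 1 and 2

Let $\rho$ be a positive function on $\mathbb R$, depending on $h$. We call a positive $C^2$ function $u$ *$\rho$-slow* if
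$$h|u'|\le C\rho^{1/2}u,\qquad h^2|u''|\le C\rho u.$$
Positive constants are $\rho$-slow. So are sums, products, quotients and fixed powers of $\rho$-slow functions.

We call $\rho$ an *envelope* for $f$ if:

- $\rho$ is $\rho$-slow, and $\sup\rho\to0$ as $h\to0$;
- there is a $C^2$ function $\bar f\ge0$ such that $|\bar f-f|\le C\rho$ and $\bar f+\rho$ is $\rho$-slow.

The first property gives $h|(\rho^{-1/2})'|\le C$, so $\rho(y)/\rho(x)\to1$ uniformly for $|y-x|\le2h$. For such $x,y$ and any $\rho$-slow $u$, Taylor's formula and the symmetry of $K$ give
$$\frac{u(y)}{u(x)}=1+O\{\rho(x)^{1/2}\},\qquad\frac{\mathcal K_ju}u=1+O(\rho),\qquad\frac{\mathcal N_ju}u=1+O(\rho).\tag{B.1}$$
In this appendix, unmarked integrals and $L_q$ norms are taken over $\Omega$.

### A stability bound

**Lemma 2.** *Assume Conditions 1–4, and let $\rho_j$ be an envelope for $f_{0,j}$. Put $t=\sum_j\|\rho_j\|_q+(nh)^{-1/2}$. Then $\mathcal L_q=O_p(t)$. The bound is uniform over families of $f_0$ for which $a_0$, $\sup s$ and the envelope bounds are uniform.*

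The proof pairs the stationarity conditions at $\hat f$ and at a comparison function, in the manner of Brezis and Oswald (1986). We insert a weight, since an unweighted squared error is too large near the zeros to give the sharp bound for $q<2$.

*Proof.* Put
$$\rho=t+\sum_j\rho_j,\qquad\tilde f_j=\bar f_j+\rho,\qquad S=\sum_j\tilde f_j,\qquad\Delta=\hat f-\tilde f.$$
The functions $\rho$, $\tilde f_j$ and $S$ are $\rho$-slow, $\|\rho\|_q\le Ct$, and $\tilde f_j\asymp f_{0,j}+\rho$. Define $\tilde p$ and $\tilde w_j$ from $\tilde f$ as $\hat p$ and $\hat w_j$ were defined from $\hat f$. Condition 3 and (B.1) give
$$\tilde p\asymp S\le C,\qquad|\tilde p-p_0|\le C\rho,\qquad\tilde w_j\le C\tilde f_j/S.\tag{B.2}$$

For a constant $A\ge1$ to be chosen, let
$$V=S+A^{-1}(\rho/t)^{2-q},\qquad\phi=S/V,\qquad D^2=\int|\Delta|^2/V.$$
The weight $\phi$ is $\rho$-slow uniformly in $A$, and the constants below do not depend on $A$. We have $\|V\|_{q/(2-q)}\le C$, with the supremum norm when $q=2$. Hölder's inequality and the definition of $V$ give
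$$\|\Delta\|_1\le C\|\Delta\|_q\le CD,\qquad\int\frac{\rho^2}V\le CAt^2,\qquad\int(1-\phi)^2V\le\int(V-S)\le\frac CA.\tag{B.3}$$

*Step 1: a good event.* Partition the line into cells of length $\kappa h/\Lambda$. If $x$ and $y$ share a cell, then $K_{h_j}(y-x)\ge\kappa/h$ for every $j$. Call a cell $Q$ *full* if $s\ge S/2$ on it, and put $S_Q=\sup_QS$. On the other cells $S\le C\rho$, because $|S-s|\le C\rho$.

With probability tending to one, $P_n\alpha_j\ge\pi_j/2$ for all $j$, and
$$P_n1_Q\le ChS_Q\ \text{ for all }Q,\qquad P_n[\boldsymbol\alpha\boldsymbol\alpha^\top1_Q]\succeq chS_QI_M\ \text{ for all full }Q.\tag{B.4}$$
Indeed, the expectations satisfy such bounds by Conditions 2 and 3. Only $O(1/h)$ cells meet $[0,1]$, and $nhS_Q\ge(nh)^{1/2}\gg\log n$. Bernstein's inequality for each entry and a union bound therefore apply.

We work on this event. Put $F_j(y)=P_n[\tilde w_jK_{h_j}(y-X)]/\tilde f_j(y)$. Lemma 1(d), (B.2) and (B.4) give
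$$\hat f_j\le CS,\qquad F_j\le C.\tag{B.5}$$
In particular $D<\infty$. Also, $\hat f_j$ vanishes outside $\Omega$.

*Step 2: the basic inequality.* Let $r_j=\hat f_j/\tilde f_j$. At a given observation we consider only those $j$ with $\alpha_j>0$, and put
$$m_j=\mathcal N_jr_j(X),\qquad m=\sum_j\tilde w_jm_j=\hat p/\tilde p.$$
Then $0<m\le C$ and $\hat w_j=\tilde w_jm_j/m$. Let $v_j=\log(r_j/m_j)$ if $m_j>0$, and let $v_j=\log\{\phi/\mathcal N_j\phi(X)\}$ if $m_j=0$. In both cases, at $X$,
$$\mathcal K_jv_j=0,\qquad B_j(\phi\tilde f_j1_\Omega)=\mathcal N_j\tilde f_j\cdot\mathcal K_j(\phi e^{-v_j}).$$
Also $r_j=m_je^{v_j}$ almost everywhere under $K_{h_j}(\cdot-X)$. When $m_j=0$, this is Lemma 1(c).

Parts (a) and (b) of Lemma 1 give the first relation below, and the definition of $F_j$ gives the second:
$$-\hat\pi_j\int\phi\Delta_j\ge P_n\Big[\frac{\tilde w_j}m\mathcal K_j\{\phi(e^{-v_j}-m_j)\}\Big],\qquad\int\phi\Delta_jF_j=P_n[\tilde w_j\mathcal K_j\{\phi(m_je^{v_j}-1)\}].$$
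Adding them and summing over $j$, we obtain
$$\sum_j\int\phi\Delta_j(F_j-\hat\pi_j)\ge P_nT,\tag{B.6}$$
where
$$T=\sum_j\tilde w_j\mathcal K_j\Big[\phi\Big\{(m_j-1)\Big(1-\frac1m\Big)+\Big(m_j-\frac1m\Big)v_j+m_j\Phi(v_j)+\frac{\Phi(-v_j)}m\Big\}\Big].$$

*Step 3: a pointwise bound for $T$.* At the observation, put
$$H=\frac{(m-1)^2}m,\qquad G=\sum_j\tilde w_j(\mathcal K_jr_j-m_j),$$
$$Y=\sum_j\tilde w_j|m_j-1|,\qquad Y'=\sum_j\tilde w_j\mathcal K_j|r_j-1|.$$
Then $Y\le m+1\le C$ and $Y\le Y'+G$. Moreover, $|1-1/m|\le|m-1|+H\le Y+H$.

By (B.1), the first of the four terms in $T$ contributes at least $\phi H-C\rho\phi(Y+H)$. Since $m_j\mathcal K_j\Phi(v_j)=\mathcal K_jr_j-m_j$, (A.1) and (B.1) show that for large $n$ the last two contribute at least
$$\frac{\phi G}4+\frac\phi{32}\sum_j\tilde w_j\Big(m_j+\frac1m\Big)(\mathcal K_j|v_j|)^2.$$
For the second term, $\mathcal K_jv_j=0$ gives $|\mathcal K_j(\phi v_j)|\le C\rho^{1/2}\phi\,\mathcal K_j|v_j|$. Hence
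$$\Big|\Big(m_j-\frac1m\Big)\mathcal K_j(\phi v_j)\Big|\le\frac\phi{32}\Big(m_j+\frac1m\Big)(\mathcal K_j|v_j|)^2+C\rho\phi\Big|m_j-\frac1m\Big|.$$
We also have $\sum_j\tilde w_j|m_j-1/m|\le2Y+H$. Since $\sup\rho\to0$, for large $n$
$$T\ge\tfrac18\phi(H+G)-C\rho\phi Y'.$$
By (B.1), (B.3) and (B.5),
$$P_n[\rho\phi Y']\le C\int\rho\phi|\Delta|\le CA^{1/2}tD,\qquad P_nY'\le CD.$$

*Step 4: a lower bound for $P_nT$.* Since $\mathcal K_j\sqrt{r_j}\ge\sqrt{m_j}$, we have
$$\mathcal K_jr_j-m_j\ge\mathcal K_j(\sqrt{r_j}-\sqrt{m_j})^2.$$
Let $Q$ be the cell containing $X$, and put $U(y)=\sum_j\tilde w_jr_j(y)$ for $y\in Q$. By (B.2) and (B.5), $U\le C$. The triangle inequality in $\ell_2(\tilde w)$ gives
$$G\ge\frac\kappa h\int_Q(\sqrt U-\sqrt m)^2.$$
Together with $H\ge(\sqrt m-1)^2$, this yields $H+G\ge ch^{-1}\int_Q(U-1)^2$.

By (B.1), uniformly in the observation and in $y\in Q$,
$$\tilde p\,\{U(y)-1\}=\boldsymbol\alpha^\top\Delta(y)+o(1)|\Delta(y)|.$$
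Thus (B.2) and (B.4) give, for every full cell,
$$P_n[1_Q\phi(H+G)]\ge c\int_Q\phi|\Delta|^2/S=c\int_Q|\Delta|^2/V.$$
On the remaining cells $|\Delta|\le CS\le C\rho$, so they contribute at most $CAt^2$ to $D^2$. Therefore
$$P_nT\ge cD^2-CAt^2-CA^{1/2}tD.\tag{B.7}$$

*Step 5: the left side of (B.6).* From (B.1) and (B.2),
$$EF_j=\pi_j+O(\rho/S),\qquad\operatorname{var}F_j\le\frac C{nhS}\le\frac{C\rho^2}{S^2}.$$
Hence $\Xi^2=\sum_j\int S^2(F_j-\pi_j)^2/V$ satisfies $E\Xi^2\le CAt^2$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_j\int\phi\Delta_j(F_j-\pi_j)\Big|\le D\,\Xi.$$

It remains to replace $\pi_j$ by $\hat\pi_j$. Apply Lemma 1(a) to $\tilde f_j1_\Omega$, and use $1/m\ge2-m\ge1-Y'$:
$$\hat\pi_j\int\tilde f_j\ge P_n\frac{\tilde w_j}m\ge\int\tilde f_jF_j-P_nY'\ge\pi_j\int\tilde f_j-C(\Xi+D).$$
Here $\int\tilde f_j=1+O(t)$. Both $\hat\pi$ and $\pi$ sum to one, so $|\hat\pi_j-\pi_j|\le C(\Xi+D)$. Moreover, by (B.3),
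$$\Big|\int\phi\Delta_j\Big|\le\Big|\int\Delta_j\Big|+\int(1-\phi)|\Delta_j|\le Ct+CA^{-1/2}D.$$

Combining these bounds with (B.6) and (B.7) gives
$$cD^2\le CAt^2+CA^{1/2}tD+D\,\Xi+C(\Xi+D)(t+A^{-1/2}D).$$
Fix $A$ so large that $CA^{-1/2}\le c/2$. Then $D\le C(t+\Xi)=O_p(t)$. The lemma follows from (B.3) and $\|\tilde f_j-f_{0,j}\|_q\le Ct$. ∎

### Construction of the envelopes

**Lemma 3.** *(a) Every $f\in\mathcal Z_k$ has an envelope with $\|\rho\|_q\le Ch^{2(k+1/q)/(k+2)}$.*

*(b) If $\beta\le\beta_q$, every component $f$ of a member of $\mathcal H(\beta,R)$ has an envelope with $\|\rho\|_q\le Ch^{2\beta/(\beta+2)}$. All the envelope bounds are uniform over the class.*

The summation over critical points in part (b) is in the spirit of Ghisi and Gobbino's (2013) work on roots of smooth functions.

*Proof.* Let $\rho_{z,\lambda}(x)=h^2/\{\lambda^2+(x-z)^2\}$. This function satisfies $h|\rho'|\le2\rho^{3/2}$ and $h^2|\rho''|\le6\rho^2$, and so does any sum of such functions and positive constants. Also $\|\rho_{z,\lambda}\|_q^q\le Ch^{2q}\lambda^{1-2q}$.

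For such a sum $\rho$, the function $\bar f+\rho$ is $\rho$-slow provided that each $x$ admits a $\sigma>0$ with
$$h^2/\sigma^2\le C\rho(x),\qquad\sigma|\bar f'(x)|+\sigma^2|\bar f''(x)|\le C\{\bar f(x)+\rho(x)\}.\tag{B.8}$$

(a) Take $\lambda=h^{2/(k+2)}$, so that $\lambda^k=h^2/\lambda^2$, and set
$$\rho=h^2+\sum_{z\in Z}\rho_{z,\lambda},\qquad\bar f(x)=f(x)\prod_{z\in Z}\Big\{1-\chi\Big(\frac{x-z}\lambda\Big)\Big\}.$$
Where $d\le2\lambda$, we have $f\le C\lambda^k\le C\rho$, and (B.8) holds with $\sigma=\lambda$. Elsewhere $\bar f=f$, and (B.8) holds with $\sigma=d(x)$. Finally, $\sup\rho\le C\lambda^k$ and $\|\rho\|_q\le C\lambda^{k+1/q}$.

(b) Put $\lambda=h^{2/(\beta+2)}$ and $\epsilon=\lambda^\beta=h^2/\lambda^2$.

If $\beta\le2$, take $\rho=\epsilon$, and let $\bar f$ be a symmetric nonnegative mollification of $f$ at scale $\lambda$. Then $|\bar f-f|\le C\epsilon$ and $|\bar f''|\le C\epsilon/\lambda^2$. Glaeser's (1963) inequality $\bar f'^2\le2\bar f\sup|\bar f''|$, valid for nonnegative $C^2$ functions on $\mathbb R$, gives (B.8) with $\sigma=\lambda$.

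Now let $2<\beta\le\beta_q\le6$, and take $\bar f=f$. We need two facts.

(P1) *If $f'$ has five distinct zeros in an interval $J$, then $|f''|\le R|J|^{\beta-2}$ on $J$.* By Rolle's theorem, every derivative of order $1,\ldots,\lceil\beta\rceil-1$ vanishes somewhere in $J$. Apply the Hölder condition to the highest of them and integrate.

(P2) *If $f'$ has no zero in $(x-\sigma,x+\sigma)$, then $\sigma|f'(x)|+\sigma^2|f''(x)|\le C\{f(x)+\sigma^\beta\}$.* By monotonicity, $0\le f\le f(x)$ on one half of this interval. The Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$ is thus bounded on that half by $f(x)+R\sigma^\beta$. Equivalence of norms for polynomials of bounded degree gives the claim.

Call a zero $z$ of $f'$ *steep* if $\sup_{|y-z|\le\lambda}|f''(y)|>R(2\lambda)^{\beta-2}$. By (P1), at most four zeros of $f'$ lie within distance $\lambda$ of a steep zero. The steep zeros therefore form a finite set $z_1<\cdots<z_\nu$ in $\Omega$, with at most four in any interval of length $\lambda$.

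Append the points $z_{\nu+l}=2+l$ for $l=1,\ldots,4$, which are also zeros of $f'$. For $i\le\nu$, put $\ell_i=z_{i+4}-z_i$. Then $\ell_i>\lambda$ and $\sum_i\ell_i\le28$. Applying (P1) to $[z_i-\lambda,z_{i+4}]$ gives
$$|f''|\le C\ell_i^{\beta-2}\quad\text{on }[z_i-\lambda,z_i+\lambda].\tag{B.9}$$
Define
$$\lambda_i=\lambda(\lambda/\ell_i)^{(\beta-2)/4},\qquad\rho=\epsilon+\sum_{i\le\nu}\rho_{z_i,\lambda_i}.$$
Thus $\lambda_i\le\lambda$ and $\lambda_i^4\ell_i^{\beta-2}=h^2$.

At any $x$, the terms with $|x-z_i|>\lambda$ sum to at most $C\epsilon$, and there are at most eight other terms. Hence $\sup\rho\le C(\epsilon+h)$, and
$$\|\rho\|_q^q\le C\epsilon^q+C\sum_ih^{2q}\lambda_i^{1-2q}=C\epsilon^q\Big\{1+\sum_i\lambda\Big(\frac{\ell_i}\lambda\Big)^{(\beta-2)(2q-1)/4}\Big\}.$$
The last exponent is at most one precisely when $\beta\le\beta_q$. The sum is then at most $\sum_i\ell_i\le28$, so $\|\rho\|_q\le C\epsilon$.

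To check (B.8), let $z$ be a zero of $f'$ nearest to $x$. There are four cases.

- If $|x-z|\ge\lambda$, take $\sigma=\lambda$ and use (P2).
- If $|x-z|<\lambda$ and $z$ is not steep, take $\sigma=\lambda$. The derivative terms are at most $C\epsilon$.
- If $z=z_i$ is steep and $\lambda_i\le|x-z|<\lambda$, take $\sigma=|x-z|$ and use (P2).
- If $z=z_i$ is steep and $|x-z|<\lambda_i$, take $\sigma=\lambda_i$. By (B.9), the derivative terms are at most $C\lambda_i^2\ell_i^{\beta-2}=Ch^2/\lambda_i^2\le C\rho(x)$.

In every case $h^2/\sigma^2\le2\rho(x)$. ∎

Lemmas 2 and 3 prove the upper bounds in Theorems 1 and 2. For $\beta>\beta_q$ we use the inclusion $\mathcal H(\beta,R)\subset\mathcal H(\beta_q,CR)$.

## Appendix C: Proof of the Lower Bounds in Theorems 1–3

In Lemmas 4 and 5 we assume Conditions 1–3 and $s\le C$. The true pdfs may vary with $n$.

### Small bandwidths

**Lemma 4.** *Suppose that $s\ge c$ and all $|f_{0,j}''|\le C$ on a fixed interval $I_0\subset[0,1]$. Let $\eta=\eta_n$ satisfy $n\eta\to\infty$ and $n\eta^5\to0$. With probability tending to one, $\mathcal L_q\ge c(n\eta)^{-1/2}$ for all bandwidths with $h\le\eta$.*

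*Proof.* Fix a smooth $\psi\not\equiv0$ supported in $[1/4,3/4]$, with $|\psi|\le1$ and $\int\psi=\int x\psi=0$. Let $\ell=A\eta$, where $A\ge4M$ is a constant. Choose a number of order $1/\ell$ of disjoint intervals $[x_i,x_i+\ell)$ in $I_0$, and put
$$\psi_i(x)=\psi\{(x-x_i)/\ell\},\qquad g=\sum_i\operatorname{sign}(P_n\psi_i)\,\psi_i.$$
Let $g_j=(\prod_{l\ne j}\mathcal K_l)g$. Convolutions commute and $\sum_j\hat w_j=1$, so Lemma 1(b) gives
$$\sum_j\hat\pi_j\int\hat f_jg_j=P_n[\mathcal K_1\cdots\mathcal K_Mg].$$

Each $g_j$ is supported in $I_0$ and bounded by one, and the vanishing moments give $\int f_{0,j}g_j=O(\ell^2)$. The left side is therefore at most $\mathcal L_q+C\ell^2$. The right side is an average of $P_ng(X+y)$ over $|y|\le M\eta$, so it is at least
$$\Gamma=\sum_i|P_n\psi_i|-\sum_i\int_{-M\eta}^{M\eta}|P_n\psi_i'(X+y)|\,dy.$$
This quantity does not involve the bandwidths.

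The mean of $P_n\psi_i$ is $O(\ell^3)=o\{(\ell/n)^{1/2}\}$. Its second moment has order $\ell/n$, and its fourth moment is $O(\ell^2/n^2)$. Hölder's inequality then gives $E|P_n\psi_i|\ge c(\ell/n)^{1/2}$. A second-moment bound gives $E|P_n\psi_i'(X+y)|\le C(n\ell)^{-1/2}$. Thus, for large $n$,
$$E\Gamma\ge(c-C/A)(n\ell)^{-1/2},$$
with $c$ and $C$ independent of $A$. Fix $A\ge2C/c$.

Changing one observation changes $\Gamma$ by $O(1/n)$, so the Efron–Stein inequality gives $\operatorname{var}\Gamma=O(1/n)$. Both $n^{-1/2}$ and $\ell^2$ are $o\{(n\ell)^{-1/2}\}$, and the lemma follows. ∎

### Large bandwidths

The next lemma shows that $\log\hat f_j$ cannot vary quickly where the mixture density is positive, unless the error is large. It is an analogue of Moser's (1961) logarithmic estimate for elliptic equations.

Write $J(z,W)=[z-W,z+W]$, and fix $\gamma>0$. We say that $f$ *varies at level $\theta>0$* on an interval $J$ if each of the sets $\{f\le\theta\}\cap J$ and $\{f\ge4\theta\}\cap J$ has measure at least $2\gamma|J|$.

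**Lemma 5.** *Fix $\gamma,\delta>0$, $\Lambda\ge1$ and an interval $I$ on which $s\ge c$. With probability tending to one, the following holds simultaneously for all the bandwidths, indices and intervals described.*

*Suppose that $\min_lh_l\ge\delta n^{-1}\log n$, $h\ge n^{-1}\log^2n$ and $h_j\ge h/\Lambda$. Suppose that $J(z,3W)\subset I$, and that $J(z,W-h)$ contains $\nu\ge1$ disjoint intervals of length $\lambda\ge h$ on which $f_{0,j}$ varies at level $\theta$. Put*
$$\mathcal E=\sum_l\int_{J(z,3W)}|\hat f_l-f_{0,l}|,\qquad\zeta=\max_l\sup_{J(z,2W)}|\mathcal K_lf_{0,l}-f_{0,l}|.$$
*Then either $\mathcal E\ge\gamma\nu\theta\lambda/2$, or*
$$\mathcal E+h^2/W+W\zeta+n^{-1/2}\log n\ \ge\ c\,\nu h^2/\lambda.\tag{C.1}$$

*Proof.* With probability tending to one, the following hold for all intervals $J$ and all $l$:

- (E1) $P_n1_J\le C|J|$ if $|J|\ge\delta n^{-1}\log n$;
- (E2) $P_n[\alpha_l1_J]\ge c|J|$ if $J\subset I$ and $|J|\ge n^{-1}\log^{3/2}n$;
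- (E3) $\big|P_n[1_J/p_0]-|J|\big|\le n^{-1/2}\log n$ if $J\subset I$.

The first two follow from Chernoff bounds on a grid. The third holds because $1/p_0$ is bounded on $I$ and the intervals form a VC class. On this event, Lemma 1(d) gives $\hat p\le C$ at every observation.

*Step 1: an upper bound from the optimality of $\hat f$.* Let $g(x)=\chi^2\{(x-z)/W\}$. For a suitable $C_1$ and every $l$,
$$\mathcal N_lg\ge g_1:=(g-C_1h^2/W^2)_+.$$
This is trivial where $g^{1/2}\le2\|\chi'\|_\infty h/W$. At any other $x$, we have $|(\log g)''|\le C/\{W^2g(x)\}$ on $J(x,h)$. Hence
$$\mathcal N_lg(x)\ge g(x)\exp[-Ch^2/\{W^2g(x)\}]\ge g(x)-Ch^2/W^2.$$

On $J(z,W-h)$ we have $B_jg\ge\mathcal N_jg=1$. Summing Lemma 1(a) over the components therefore gives
$$\int g\ge P_n[g_1/\hat p]+cP_n[1_{J(z,W-h)}\alpha_j(B_jg-1)].$$
By convexity, $1/\hat p\ge1/p_0-(\hat p-p_0)/p_0^2$. On the support of $g_1$,
$$\hat p-p_0\le\zeta+\sum_l\mathcal K_l|\hat f_l-f_{0,l}|.$$
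The upper level sets of $g_1$ are intervals, so (E1) and (E3) yield
$$P_n[g_1/\hat p]\ge\int g_1-n^{-1/2}\log n-C(W\zeta+\mathcal E).$$
Since $\int(g-g_1)\le Ch^2/W$, we conclude that
$$P_n[1_{J(z,W-h)}\alpha_j(B_jg-1)]\le C(\mathcal E+h^2/W+W\zeta+n^{-1/2}\log n).\tag{C.2}$$

*Step 2: a lower bound from the variation of $f_{0,j}$.* Suppose that $\mathcal E<\gamma\nu\theta\lambda/2$. At least $\nu/2$ of the given intervals $J$ then satisfy $\int_J|\hat f_j-f_{0,j}|\le\gamma\theta\lambda$. By Markov's inequality, for each of these,
$$|\{\hat f_j\le2\theta\}\cap J|\ge\gamma\lambda,\qquad|\{\hat f_j\ge3\theta\}\cap J|\ge\gamma\lambda.\tag{C.3}$$

Split such a $J$ into equal consecutive cells $Q_1,\ldots,Q_N$ of length between $\kappa h_j/4$ and $\kappa h_j/2$. Then $2\le N\le C\lambda/h$. If $X$ lies in a cell, then $K_{h_j}(\cdot-X)\ge\kappa/h$ on that cell and its neighbours.

By (E2), every cell contains an observation with $\alpha_j>0$. If $\hat f_j$ has positive mass on a cell, Lemma 1(c) gives $\mathcal N_j\hat f_j(X)>0$ at every such observation in it. Then $u=\log\hat f_j$ is integrable on that cell and its neighbours, so the neighbours have positive mass too. Some cell has positive mass by (C.3). By induction, these conclusions hold for all the cells.

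For $i<N$, put
$$\omega_i=\inf_{a\in\mathbb R}\frac1h\int_{Q_i\cup Q_{i+1}}|u-a|.$$
At an observation in $Q_i$ with $\alpha_j>0$, let $v=u-\mathcal K_ju(X)$. Then (A.1) gives
$$B_jg(X)-1=\mathcal K_j\Phi(-v)(X)\ge c\,\omega_i^2.$$

Let $u_i$ be the mean of $u$ on $Q_i$. The difference $|u_{i+1}-u_i|$ is at most $C\omega_i$, and so are the mean absolute deviations of $u$ on $Q_i$ and on $Q_{i+1}$. Together with (C.3), this gives
$$\gamma\log\frac32\le\frac1\lambda\int_J|u-u_1|\le C\sum_i\omega_i.$$
By the Cauchy–Schwarz inequality, $\sum_i\omega_i^2\ge ch/\lambda$. Now (E2) yields $P_n[1_J\alpha_j(B_jg-1)]\ge ch^2/\lambda$. Summing over these intervals and using (C.2) proves (C.1). ∎

### Proof of Theorem 3(i) and the lower bound in Theorem 1

Let $z$ be the exposed zero of $f_{0,j}$, and let $I$ be a neighbourhood of $z$ on which $s\ge c$. Suppose first that $h_*\le h\le h_0$, and put $\lambda=h^{2/(k+2)}$.

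If $h_0$ is small, $f_{0,j}$ varies at a level $\theta\asymp\lambda^k$ on an interval of length $\lambda$ with endpoint $z$, where $\gamma$ depends only on $k$. Apply Lemma 5 with $\nu=1$ and $W=A\lambda$ for a constant $A\ge2$. Both $\theta\lambda$ and $h^2/\lambda$ have order $\lambda^{k+1}$. The other terms in (C.1) are controlled as follows.

- We have $h^2/W=\lambda^{k+1}/A$.
- By (1), $\zeta\le Ch^{\min(k,2)}$. Thus $W\zeta/\lambda^{k+1}\to0$ as $h\to0$ with $A$ fixed.
- Since $q\le2$, we have $\lambda^{k+1}\ge h^b\lambda^{1/2}\ge n^{-1/2}h_*^{1/(k+2)-1/2}\gg n^{-1/2}\log n$.

Choose $A$ large, and then $h_0$ small. For large $n$, either alternative of Lemma 5 gives $\mathcal E\ge c\lambda^{k+1}$. Hölder's inequality then gives
$$\mathcal L_q\ge(6W)^{1/q-1}\mathcal E\ge c\lambda^{k+1/q}=ch^b,\qquad h_*\le h\le h_0.\tag{C.4}$$

For $h\le h_*$, apply Lemma 4 on a closed subinterval of $I$ that avoids the finite sets $Z$. This is allowed because $b<2$ implies $nh_*^5\to0$. Taking $\eta=h_*$ and using (C.4) proves Theorem 3(i). Taking $\eta=\min(h,h_*)$ and using (C.4) proves the lower bound in Theorem 1. ∎

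### Proof of Theorem 3(ii) and the lower bound in Theorem 2

Choose disjoint intervals $I_l=J(z_l,3W_0)\subset(0,1)$ for $l=0,\ldots,M$. For $j\ge1$, let $f_j^\circ$ be an infinitely differentiable pdf that vanishes outside $[0,1]$ and on $I_j$, and equals $1/2$ on every other $I_l$. Given a smooth $u$ with $0\le u\le1$ on $[-2W_0,2W_0]$, put
$$f_{0,j}(x)=c_u^{-1}\Big\{f_j^\circ(x)+\chi\Big(\frac{x-z_j}{W_0}\Big)u(x-z_j)\Big\},$$
where $c_u\in[1,2]$ is the normalizing constant. Then $s\ge1/4$ on every $I_l$. Lemma 4, applied on $I_0$, handles $h\le h_*$ exactly as above.

Next we dispose of a very small individual bandwidth. Let $\delta=b/(4b+2)$, and fill $I_0$ with disjoint cells of length $3\delta n^{-1}\log n$. The density of $X$ is at most $1/2$ there, so for large $n$ each cell is empty with probability at least $n^{-2\delta}$. The total length of the empty cells has mean at least $cn^{-2\delta}$. By the Efron–Stein inequality, its variance is $O(n^{-1}\log^2n)=o(n^{-4\delta})$.

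If $h_l<\delta n^{-1}\log n$, then Lemma 1(b) and (d) show that $\hat f_l=0$ on the middle third of each empty cell, whereas $f_{0,l}\ge1/4$. Thus, with probability tending to one,
$$\mathcal L_q\ge cn^{-2\delta}=cn^{-b/(2b+1)}$$
for all such bandwidths. Under Condition 4 this case does not occur for large $n$.

It remains to consider $h\ge h_*$ with $\min_lh_l\ge\delta n^{-1}\log n$. We apply Lemma 5 on $I_j$, with $\Lambda=1$, to a component $j$ that has the largest bandwidth.

*The case $\beta\ge\beta_q$.* Take $u(x)=x^2$. Then $f_0$ is fixed and infinitely differentiable, $\zeta\le Ch^2$, and each $f_{0,j}$ has an exposed zero of order two at $z_j$. The proof of (C.4) applies with $k=2$. It gives $\mathcal L_q\ge ch^{1+1/(2q)}$ for $h_*\le h\le h_0$, which proves both lower bounds.

*The case $\beta<\beta_q$.* Let $\eta=\eta_n\to0$ with $\eta\ge h_*$. Put
$$\lambda_0=\eta^{2/(\beta+2)},\qquad u(x)=\lambda_0^\beta\sin^2(\pi x/\lambda_0).$$
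The Hölder norms of the $f_{0,j}$ are bounded by a constant $R_0(\beta,M)$, and $\lambda_0^\beta=\eta^2/\lambda_0^2=\eta^b$.

For $\eta\le h\le h_0$, take $\lambda=\lambda_0\lceil h/\lambda_0\rceil$ and $W=W_0$. There are $\nu\asymp1/\lambda$ disjoint intervals of length $\lambda$ in $J(z_j,W_0-h)$. On each of them $f_{0,j}$ varies at level $\theta=\eta^b/(8c_u)$, with an absolute constant $\gamma$. The first alternative of Lemma 5 therefore gives $\mathcal E\ge c\eta^b$.

In the second alternative, the right side of (C.1) has order $h^2/\lambda^2$, and
$$\frac{h^2}{\lambda^2}\ge\frac14\min\Big(1,\frac{h^2}{\lambda_0^2}\Big)\ge\frac{\eta^b}4,\qquad\zeta\le C\eta^b\min\Big(1,\frac{h^2}{\lambda_0^2}\Big).$$
Thus $W_0\zeta$ and $n^{-1/2}\log n$ are $o(h^2/\lambda^2)$, uniformly in $h$. The term $h^2/W_0$ is absorbed when $h_0$ is small, because $\lambda\le h_0+\lambda_0$. Hence $\mathcal L_q\ge\mathcal E\ge c\eta^b$ in both alternatives.

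Taking $\eta=h_*$ proves Theorem 3(ii). Taking $\eta=\max(h,h_*)$ for the deterministic bandwidths of Condition 4 proves the lower bound in Theorem 2. ∎

## References

Brezis, H. and Oswald, L. (1986). Remarks on sublinear elliptic equations. *Nonlinear Analysis* 10, 55–64.

Dalfovo, F., Pitaevskii, L. and Stringari, S. (1996). Order parameter at the boundary of a trapped Bose gas. *Physical Review A* 54, 4213–4217.

Du Roy de Chaumaray, M., Levine, M. and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.

Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. *Annals of Statistics* 23, 199–220.

Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Annali della Scuola Normale Superiore di Pisa* 12, 1001–1021.

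Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13, 203–210.

Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* 58, 255–277.

Levine, M., Hunter, D. R. and Chauveau, D. (2011). Maximum smoothed likelihood for multivariate mixtures. *Biometrika* 98, 403–416.

Ma, Y., Hart, J. D. and Carroll, R. J. (2011). Density estimation in several populations with uncertain population membership. *Journal of the American Statistical Association* 106, 1180–1192.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics* 14, 577–591.

Pokhyl'ko, D. (2005). Wavelet estimators of a density constructed from observations of a mixture. *Theory of Probability and Mathematical Statistics* 70, 135–145.

Yu, T., Li, P. and Qin, J. (2014). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. arXiv:1407.3152. Published in *Electronic Journal of Statistics* 13 (2019), 4035–4078.
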